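\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mut}{\mu_{\rm target}}
\newcommand{\sigt}{\sigma_{\rm target}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{The Critical JERO Radius and the Exact Frontier\\ for Meeting Return and Risk Targets Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint Estimation and Robustness Optimization (JERO) measures by a radius how comfortably a fixed portfolio meets a return target and a risk target on a given sample. This paper determines how large that radius, computed in hindsight, must be for an investor who sees the returns one period at a time to meet the same targets. We assume bounded returns, a compact convex set of fully invested portfolios of $n$ assets, and a known horizon $N$. No statistical model is used. The answer is a universal constant $r_c\approx0.0390$. If the hindsight radius is at least $r_c$ and the robust return constraint is active, an explicit strategy meets both targets up to an error $O(\sqrt{\ln n/N})$. Below $r_c$, no strategy can guarantee a vanishing error, even with two assets. Behind this result is a closed-form description of all target pairs that can be guaranteed when some fixed portfolio is known to reach a specified return and risk. We also obtain this description when there is a risk-free asset and the specified per-period Sharpe ratio is at most $1/\sqrt3$. In that case, the largest fraction of the specified excess return that can be guaranteed at the specified risk is $1-e^{-3/2}/2\approx88.8\%$.
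\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about an investor who announces two goals before trading: an average return of at least $\mut$, and a standard deviation of at most $\sigt$. She is judged on the returns she actually earns. At the end of the investment period, the mean-variance model of Markowitz \cite{Markowitz} tells us whether some fixed portfolio would have reached both goals, and the JERO model of Wang, Kong, Ahipasaoglu and Qi \cite{WKAQ} tells us by what margin. The investor, however, must trade without knowing the future, and the future need not resemble the past. We ask what margin in hindsight makes the goals reachable in real time, and we determine this margin exactly.

\subsection{Online portfolio selection}

Cover \cite{Cover} showed that the growth rate of the best constant rebalanced portfolio can be matched asymptotically on every sequence of returns. Nothing so strong holds for mean and variance. Even-Dar, Kearns and Wortman \cite{EKW} proved that vanishing regret is impossible for the Sharpe ratio and for a mean-variance criterion. Lam \cite{Lam} recovered asymptotic optimality under the assumption that the empirical distribution of the returns converges.

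A risk target is a constraint on a long-run average, and such constraints have their own literature. Mannor, Tsitsiklis and Yu \cite{MTY} showed that the best fixed feasible decision cannot in general be matched, while a weaker, convexified benchmark can. Immorlica et al.\ \cite{ISSS} obtained a competitive ratio logarithmic in the horizon for adversarial bandits with knapsacks. The closest positive result we know is due to Sarkar, Mukhopadhyay and Sinha \cite{SMS}. They obtain sublinear regret while exceeding a convex budget by a factor $O(\ln N)$, and they prove matching lower bounds. These results identify an obstruction and its order of magnitude. They do not say which pairs $(\mut,\sigt)$ can be met.

\subsection{The JERO radius}

The JERO framework of Zhu, Xie and Sim \cite{ZXS} looks for the largest uncertainty set over which given targets can be maintained. Let $\mu_\bw$ and $\sigma_\bw$ be the sample mean and standard deviation of the return of a portfolio $\bw$, and let $\cP$ be the set of admissible portfolios. With both a return and a risk target, the model was reduced in \cite{WKAQ} to
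\begin{equation}\label{JERO}
\begin{array}{ll}
\max\limits_{r,\,\bw} & r\\[0.5ex]
\mbox{s.t.} & \sqrt{e^{2r}-1}\;\sigma_\bw\le\mu_\bw-\mut,\\[0.5ex]
& e^{r}\sigma_\bw\le\sigt,\qquad \bw\in\cP,\quad r\ge0 .
\end{array}
\end{equation}
The first two inequalities are the robust return constraint and the robust risk constraint. We call the optimal value $r_*$, which may be infinite, the \emph{JERO radius}.

It is proved in \cite{WKAQ} that, under the budget constraint alone, the model selects an efficient portfolio. The uncertainty set there comes from an i.i.d.\ normal model, and whether the targets are met out of sample is examined by rolling-window experiments. We show that the radius also has an exact meaning when there is no probability model at all.

\subsection{Main contributions}

Throughout, returns are bounded and $\cP$ is compact and convex. The horizon is known unless we say otherwise, and targets are to be met up to an error that vanishes as the horizon grows.

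\begin{itemize}
\item[(i)] \textbf{The online frontier has a closed form.}
Suppose some fixed portfolio will turn out to have mean $\mu_*$ and standard deviation at most $\sigma_*$. The return $\mu_*-\delta\sigma_*$ can be guaranteed together with the risk $\sigt$ if and only if $\delta>0$ and $\sigt\ge\Psi(\delta)\sigma_*$, where $\Psi$ is the elementary function \eqref{Psi}; see Theorem~\ref{thm:frontier}. As $\delta\to0$ we have $\Psi(\delta)\sim\sqrt{\frac12\ln(1/\delta)}$. If the horizon is unknown, the best factor is asymptotic to $1/(8\delta)$ (Proposition~\ref{prop:anytime}).

\item[(ii)] \textbf{JERO has a critical radius.}
There is a constant $r_c\approx0.0390$ with the following property. One strategy meets the return target whenever the hindsight radius is at least $r_c$, and it also meets the risk target if the robust return constraint is active. No smaller radius suffices (Theorem~\ref{thm:jero}), and the activity condition cannot simply be dropped (Example~\ref{ex:active}).

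\item[(iii)] \textbf{With a risk-free asset, the price of not knowing the future is $11.2\%$.}
Suppose some fixed portfolio will earn a specified excess return at a specified risk, with per-period Sharpe ratio at most $1/\sqrt3$. At the same risk, exactly the fraction $1-e^{-3/2}/2$ of this excess return can be guaranteed. Theorem~\ref{thm:cash} gives the whole trade-off, and its strategy respects the risk target even when the supposition is false. Theorem~\ref{thm:jerocash} gives the corresponding critical radius for target Sharpe ratios up to $1/2$.
\end{itemize}

Several ingredients are borrowed. Replacing a mean-variance objective by a quadratic loss around an aspiration level is classical; see Li and Ng \cite{LiNg}. The portfolio update is mirror descent \cite{BT}, analysed as in the tracking literature \cite{HW}. Sequences with one change point are the usual source of lower bounds \cite{EKW,MTY}. Taking only as much risk as the worst continuation demands is the threat-based principle of El-Yaniv et al.\ \cite{EFKT}. The new ingredient is the rule \eqref{reserve}--\eqref{aspiration} for lowering the aspiration level. It controls return and risk through a single quantity, and this is why the upper and lower bounds coincide.

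Section~\ref{sec:background} sets up the problem. Section~\ref{sec:strategy} presents the strategy and its two basic bounds. Section~\ref{sec:main} contains the main theorems, Section~\ref{sec:numbers} evaluates the formulas, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Background on Online Portfolio Selection}\label{sec:background}

Boldface letters denote vectors in $\mathbb R^n$, $n\ge2$, and $a_+:=\max\{a,0\}$. The set $\cP$ is nonempty, compact and convex, and the weights of each $\bw\in\cP$ sum to one. The asset returns $\bx_1,\dots,\bx_N$ form an arbitrary sequence. We assume that, for some $M$,
\begin{equation}\label{bounded}
\|\bw\|_1\le M\quad(\bw\in\cP),\qquad \|\bx_t\|_\infty\le M\quad(1\le t\le N).
\end{equation}
This covers the long-only, box and $\ell_1$-norm constraints considered in \cite{WKAQ}. The \emph{hindsight} mean and variance of a fixed portfolio are
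\[
\mu_\bw:=\frac1N\sum_{t=1}^N\bw^\top\bx_t,\qquad
\sigma_\bw^2:=\frac1N\sum_{t=1}^N(\bw^\top\bx_t-\mu_\bw)^2 .
\]
From now on, model \eqref{JERO} is formed with these quantities. The sample covariance matrix may be singular.

A \emph{strategy} chooses $\bw_t\in\cP$ from $\bx_1,\dots,\bx_{t-1}$ and earns $y_t:=\bw_t^\top\bx_t$. Its realized mean return and standard deviation are
\[
\MR:=\frac1N\sum_{t=1}^Ny_t,\qquad \SD:=\Big(\frac1N\sum_{t=1}^N(y_t-\MR)^2\Big)^{1/2}.
\]
For targets $\mut\in\mathbb R$ and $\sigt>0$, its \emph{shortfall} is $\max\{\mut-\MR,\ \SD-\sigt,\ 0\}$.

Targets cannot be met on a sequence that offers no opportunity, so each result involves a hypothesis on what is possible in hindsight. We call the targets \emph{attainable} under a hypothesis if, for every $n$, $\cP$ and $M$, there are strategies, one for each $N$, whose largest shortfall over all sequences satisfying \eqref{bounded} and the hypothesis tends to zero as $N\to\infty$. Errors are measured by
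\[
\eps_N:=\sqrt{(1+\ln n)/N}.
\]
The letter $K$ denotes constants that may change from line to line. They depend only on $M$ and on the parameters of the hypothesis, the targets and the strategy. They do not otherwise depend on $\cP$, nor on $n$, $N$ or the sequence.

\begin{remark}
Randomization does not help. On a fixed sequence, $\MR$ is linear and $\SD$ is convex in $(\bw_1,\dots,\bw_N)$. Replacing each $\bw_t$ by its expectation therefore gives a deterministic strategy whose shortfall is at most the expected shortfall of the randomized one.
\end{remark}

\section{The Aspiration Strategy}\label{sec:strategy}

The strategy has three numerical parameters $m<c\le\bar b$ and a continuous function $g:[c,\bar b]\to[0,\infty)$ with $g(\bar b)=0$. In period $t$ it aims at a return $b_t\in[c,\bar b]$, called the \emph{aspiration level}. In all our applications, $m$ is the return target.

\subsection{Portfolio update}

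Let $\Lambda:=1+\ln n$, $p:=1+1/\Lambda$ and $\psi(\bw):=\frac\Lambda2\|\bw\|_p^2$. Write
$B(\bv,\bw):=\psi(\bv)-\psi(\bw)-\nabla\psi(\bw)^\top(\bv-\bw)$.
The portfolio takes one mirror descent step on the loss $\frac12(b_t-\bw^\top\bx_t)^2$:
\begin{equation}\label{mirror}
\bw_{t+1}:=\arg\max_{\bw\in\cP}\big\{\eps_N(b_t-y_t)\,\bx_t^\top\bw-B(\bw,\bw_t)\big\}.
\end{equation}
For a benchmark $\bv\in\cP$, put
\[
y_t^*:=\bv^\top\bx_t,\qquad \Delta_t:=(b_t-y_t)(y_t^*-y_t).
\]
We need only the following standard property. The weights in it may be chosen after the whole sequence has been seen.

\begin{lemma}\label{lem:md}
Let $\bv\in\cP$ and $\tau\le N$. If $\omega_1,\dots,\omega_\tau\in[0,W]$ and $\sum_{t=2}^\tau|\omega_t-\omega_{t-1}|\le W$, then
$\frac1N\sum_{t\le\tau}\omega_t\Delta_t\le KW\eps_N$.
\end{lemma}

\subsection{Aspiration update}

A high aspiration level protects the return and a low one protects the risk. The strategy starts high and moves down to a level $q$ once it has earned enough to pay for the weaker return guarantee at $q$. The amount required is $g(q)$. The amount earned is the \emph{reserve}
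\begin{equation}\label{reserve}
F_t(q):=\inf_{a\le m}\ \frac1N\sum_{i=1}^t(b_i-q)_+\,z_i(a)^2,
\qquad z_i(a):=\frac{y_i-a}{b_i-a}.
\end{equation}
If every aspiration has been realized, so that $y_i=b_i$, the reserve is the surplus of the returns over $q$. If all returns have been stuck at one level $a\le m$, the reserve is zero. The next aspiration level is
\begin{equation}\label{aspiration}
b_{t+1}:=\min\{q\in[c,\bar b]\ :\ F_t(q)\ge g(q)\}.
\end{equation}
This search involves two scalars, whatever the number of assets.

\begin{algo}[Aspiration strategy]\label{alg}\
\begin{enumerate}
\item Choose any $\bw_1\in\cP$. Set $b_1:=\bar b$ and $t:=1$.
\item Hold $\bw_t$, observe $\bx_t$ and record $y_t$.
\item Compute $\bw_{t+1}$ by \eqref{mirror} and $b_{t+1}$ by \eqref{aspiration}.
\item If $t=N$, stop. Otherwise increase $t$ by one and return to step 2.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:reserve}
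The minimum in \eqref{aspiration} exists, $b_1\ge\dots\ge b_{N+1}$, and $F_N(b_{N+1})\ge g(b_{N+1})$. Moreover, $F_\tau(q)\le g(q)+K/N$ for all $q\in[c,\bar b]$ and $\tau\le N$.
\end{lemma}

\subsection{Return and risk bounds}

The lower bound on the reserve in Lemma~\ref{lem:reserve} controls the return, and the upper bound controls the risk. Define
\begin{equation}\label{theta}
\theta_q(\mu,\sigma):=\frac12\Big(\mu+\min\big\{m,\ q-\sqrt{(q-\mu)^2+\sigma^2}\big\}\Big).
\end{equation}
This function is concave in $(\mu,\sigma)$, nondecreasing in $\mu$, and nonincreasing in $\sigma\ge0$. The next two results hold for Algorithm~\ref{alg} on every sequence satisfying \eqref{bounded}.

\begin{proposition}\label{prop:return}
Let $q=b_{N+1}$. For every $\bv\in\cP$,
\[
\MR\ge\theta_q(\mu_\bv,\sigma_\bv)+g(q)-K\eps_N .
\]
\end{proposition}

\begin{proposition}\label{prop:risk}
Let $J:=2\int_c^{\bar b}g(q)\,dq$.
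\begin{itemize}
\item[(i)] For every $\bv\in\cP$,
\[
\SD^2\le\frac1N\sum_{t=1}^N(y_t-c)^2\le\sigma_\bv^2+(\mu_\bv-c)^2+J+K\eps_N .
\]
\item[(ii)] Suppose that $0<2m\le c$ and that some portfolio in $\cP$ has return zero in every period. Then, for every $\tau\le N$,
\[
\frac1N\sum_{t=1}^\tau(y_t^2-cy_t)\le c\,g(c)+J+K\eps_N .
\]
\end{itemize}
\end{proposition}

\section{Attainable Targets}\label{sec:main}

With suitable parameters, Algorithm~\ref{alg} reaches the boundary of what any strategy can guarantee. The boundary depends on whether a risk-free asset is available, so we treat the two cases in turn.

\subsection{The case: no risk-free asset is assumed}

For $0<\delta\le1/2$, define
\begin{equation}\label{Psi}
\Psi(\delta):=\sqrt{\frac12\Big(1+\zeta^2+\ln\frac{\zeta}{2\delta}\Big)},
\qquad\mbox{where}\quad \zeta:=\frac{\delta+\sqrt{\delta^2+2}}{2}.
\end{equation}
For $\delta>1/2$, put $\Psi(\delta):=1$. The function $\Psi$ is continuous and nonincreasing, and it tends to infinity as $\delta\to0$.

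\begin{theorem}\label{thm:frontier}
Fix $\mu_*\in\mathbb R$ and $\sigma_*>0$, and write $\mut=\mu_*-\delta\sigma_*$. Under the hypothesis
\begin{equation}\label{H1}
\mu_\bv=\mu_*\quad\mbox{and}\quad\sigma_\bv\le\sigma_*\quad\mbox{for some }\bv\in\cP,
\end{equation}
the targets are attainable if and only if
\[
\delta>0\qquad\mbox{and}\qquad\sigt\ge\Psi(\delta)\,\sigma_* .
\]
If this condition holds, Algorithm~\ref{alg} with suitable parameters has shortfall at most $K\eps_N$. If it fails, then for two assets with long-only portfolios there are $M$ and $\eps>0$ such that, for all large $N$, every strategy has shortfall at least $\eps$ on some sequence satisfying \eqref{bounded} and \eqref{H1}.
\end{theorem}

We now turn to model \eqref{JERO}. Write $\kappa=\sqrt{e^{2r}-1}$. When both robust constraints are active at $(r,\bw)$, we have $\mut=\mu_\bw-\kappa\sigma_\bw$ and $\sigt=\sqrt{1+\kappa^2}\,\sigma_\bw$. Let $\kappa_c$ be the unique positive root of $\Psi(\kappa)=\sqrt{1+\kappa^2}$, and set
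\[
r_c:=\tfrac12\ln(1+\kappa_c^2).
\]
Numerically, $\kappa_c\approx0.2848$ and $r_c\approx0.0390$. In the next theorem the parameters of the strategy are computed from the two targets alone.

\begin{theorem}\label{thm:jero}
For any targets, the parameters of Algorithm~\ref{alg} can be chosen so that (i) and (ii) hold on every sequence satisfying \eqref{bounded}.
\begin{itemize}
\item[(i)] If model \eqref{JERO} has a feasible pair $(r,\bv)$ with $r\ge r_c$, then $\MR\ge\mut-K\eps_N$.
\item[(ii)] If the robust return constraint is active at some such pair, for example at the optimal one, then also $\SD\le\sigt+K\eps_N$.
\end{itemize}
The constant $r_c$ is the best possible:
\begin{itemize}
\item[(iii)] If $0<r<r_c$, the targets are not attainable under the hypothesis that $r_*=r$ and both robust constraints are active at an optimal solution. This is so already for two assets with long-only portfolios.
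\end{itemize}
\end{theorem}

The activity condition in (ii) held almost always in the experiments of \cite[Section~5.2]{WKAQ}. Without it, no radius is large enough.

\begin{example}\label{ex:active}
Let $\mut=0$ and $\sigt=1$, let $N$ be even, and take long-only portfolios of two assets. The returns are $(0,8)$ in the first half of the horizon and $(a,a)$ in the second half, where $a\in\{0,8\}$. For either value of $a$, one asset has a constant nonnegative return, so $r_*=\infty$. The average $\bar y$ earned by a strategy in the first half does not depend on $a$, and $\SD\ge|\bar y-a|/2$. Hence $\SD\ge2$ on one of the two sequences.
\end{example}

\subsection{The case: a risk-free asset is available}

In this subsection one asset has a known constant return $r_f$, and $\cP$ contains the portfolio invested entirely in that asset. No borrowing or short selling is required. We add a \emph{stopping rule} to Algorithm~\ref{alg}: once $\sum_{i\le t}(y_i-r_f)\ge N(\mut-r_f)$, hold the risk-free asset until the end. Define
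\[
\Psi_0(\alpha):=
\begin{cases}
\alpha, & 0<\alpha\le\frac12,\\[1ex]
\sqrt{\dfrac14+\dfrac12\ln\dfrac1{2(1-\alpha)}}, & \frac12\le\alpha<1 .
\end{cases}
\]

\begin{theorem}\label{thm:cash}
Suppose $0<\mu_*-r_f\le\sigma_*/\sqrt3$, and let $\mut=r_f+\alpha(\mu_*-r_f)$ with $\alpha>0$. Under the hypothesis
\begin{equation}\label{H2}
\mu_\bv\ge\mu_*\quad\mbox{and}\quad\sigma_\bv\le\sigma_*\quad\mbox{for some }\bv\in\cP,
\end{equation}
the targets are attainable if and only if
\[
\alpha<1\qquad\mbox{and}\qquad\sigt\ge\Psi_0(\alpha)\,\sigma_* .
\]
If this condition holds, Algorithm~\ref{alg} with suitable parameters and the stopping rule gives $\MR\ge\mut-K\eps_N$ under \eqref{H2}. It gives $\SD\le\sigt+K\eps_N$ on every sequence satisfying \eqref{bounded}, whether or not \eqref{H2} holds. The condition is necessary already for long-only portfolios of the risk-free asset and two other assets.
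\end{theorem}

\begin{remark}
Up to half the risk $\sigma_*$, the specified Sharpe ratio can be reproduced with no loss. Beyond that point, the largest attainable fraction of the excess return is
\[
\alpha=1-\frac12\exp\Big(\frac12-\frac{2\sigt^2}{\sigma_*^2}\Big).
\]
At $\sigt=\sigma_*$ this equals $1-e^{-3/2}/2$.
\end{remark}

The risk-free asset removes the need for an activity condition. It also makes the critical radius small when the target Sharpe ratio is small.

\begin{theorem}\label{thm:jerocash}
Suppose that $\lambda:=(\mut-r_f)/\sigt$ lies in $(0,1/2]$. Let $\kappa_0$ be the unique positive root of
\[
\kappa\big(2e^{3/2+2\kappa^2}-1\big)=\lambda\sqrt{1+\kappa^2}.
\]
For $r>0$, the targets are attainable under the hypothesis $r_*\ge r$ if and only if $r\ge\frac12\ln(1+\kappa_0^2)$. In that case a shortfall of at most $K\eps_N$ can be guaranteed.
\end{theorem}

\subsection{Unknown horizons and moving benchmarks}

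Call a strategy \emph{horizon-free} if the same rule is used for all $N$. A rolling-window rule with a fixed window length is an example. The next result shows what is lost by ignoring the horizon.

\begin{proposition}\label{prop:anytime}
In the setting of Theorem~\ref{thm:frontier}, let $0<\delta\le1/2$. The targets are attainable by horizon-free strategies if and only if
\[
\sigt\ge\frac{(1+2\delta)^2}{8\delta}\,\sigma_* .
\]
\end{proposition}

\begin{remark}\label{rem:moving}
The guarantees in Theorems~\ref{thm:frontier}--\ref{thm:jerocash} extend to moving benchmarks $\bv_1,\dots,\bv_N\in\cP$ whose turnover $\sum_t\|\bv_{t+1}-\bv_t\|_1$ is at most a known number $L$. One computes the hindsight mean and variance from $y_t^*=\bv_t^\top\bx_t$, and replaces $\eps_N$ by $\sqrt{1+L}\,\eps_N$ in \eqref{mirror} and in the bounds. Only Lemma~\ref{lem:md} is affected; see Appendix~\ref{app:lemmas}. Thus competing with all benchmarks of a given turnover $L=o(N)$ leads to the same frontier as competing with fixed portfolios.
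\end{remark}

\section{Numerical Values}\label{sec:numbers}

Tables~\ref{tab:1} and~\ref{tab:2} are computed from the formulas above and use no market data. Table~\ref{tab:1} shows that the value of knowing the horizon grows quickly as the return target approaches $\mu_*$. Table~\ref{tab:2} shows that, with a risk-free asset, $25\%$ more risk secures more than $96\%$ of the excess return. In Theorem~\ref{thm:jerocash} we have $\kappa_0\approx0.126\,\lambda$ for small $\lambda$.

\begin{table}[h]
\centering
\caption{Least attainable $\sigt/\sigma_*$ for the return target $\mu_*-\delta\sigma_*$}\label{tab:1}
\begin{tabular}{lcccccc}
\toprule
$\delta$ & 0.01 & 0.05 & 0.1 & 0.2 & 0.3 & 0.5\\
\midrule
Known horizon (Theorem~\ref{thm:frontier}) & 1.594 & 1.328 & 1.206 & 1.089 & 1.034 & 1\\
Horizon-free (Proposition~\ref{prop:anytime}) & 13.005 & 3.025 & 1.800 & 1.225 & 1.067 & 1\\
\bottomrule
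\end{tabular}
\end{table}

\begin{table}[h]
\centering
\caption{Largest attainable fraction of the excess return (Theorem~\ref{thm:cash})}\label{tab:2}
\begin{tabular}{lcccccc}
\toprule
$\sigt/\sigma_*$ & 0.25 & 0.5 & 0.75 & 1 & 1.25 & 1.5\\
\midrule
$\alpha$ & 0.250 & 0.500 & 0.732 & 0.888 & 0.964 & 0.991\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The hindsight efficient frontier cannot be reached online, but for bounded returns and a known horizon the distance to it can be computed exactly. In the language of JERO, and when the robust return constraint is active, this distance is the single number $r_c$. It does not depend on the targets or on the number of assets.

The thresholds are worst-case values over all portfolio sets and all bounds $M$, and the sequences that force them are stylized. A particular market may allow more. We have not optimized the constant $K$, included transaction costs, or tested the strategy on data. It remains open to extend Theorem~\ref{thm:cash} to per-period Sharpe ratios above $1/\sqrt3$, and to find the critical radius when model \eqref{JERO} has further robust constraints.

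\appendix
\numberwithin{equation}{section}

\section{Proofs of Lemmas~\ref{lem:md} and~\ref{lem:reserve}}\label{app:lemmas}

\textbf{Proof of Lemma~\ref{lem:md}.}
For $1<p\le2$, the function $\|\cdot\|_p^2/(2(p-1))$ is $1$-strongly convex with respect to $\|\cdot\|_p$ \cite{BCL}. Hence $B(\bv,\bw)\ge\frac12\|\bv-\bw\|_p^2$. The conjugate exponent is $p'=2+\ln n$, so $\|\bx_t\|_{p'}\le eM$, and $\|(b_t-y_t)\bx_t\|_{p'}\le K$. Also $\|\nabla\psi(\bw)\|_{p'}=\Lambda\|\bw\|_p\le\Lambda M$ on $\cP$. Since $B(\bv,\bw)=\psi(\bv)+\psi(\bw)-\nabla\psi(\bw)^\top\bv$, we have $0\le B\le2\Lambda M^2$ on $\cP\times\cP$.

Write $\eta$ for the step size in \eqref{mirror}. The optimality condition there gives
\[
\eta(b_t-y_t)\bx_t^\top(\bv-\bw_{t+1})\le B(\bv,\bw_t)-B(\bv,\bw_{t+1})-B(\bw_{t+1},\bw_t).
\]
By H\"older's inequality and strong convexity,
$\eta(b_t-y_t)\bx_t^\top(\bw_{t+1}-\bw_t)-B(\bw_{t+1},\bw_t)\le K\eta^2$. Therefore
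\[
\eta\Delta_t\le B(\bv,\bw_t)-B(\bv,\bw_{t+1})+K\eta^2 .
\]
Multiplying by $\omega_t$ and summing by parts yields
\[
\sum_{t\le\tau}\omega_t\Delta_t\le4\Lambda M^2W/\eta+KWN\eta .
\]
The choice $\eta=\eps_N$ proves the lemma.

For Remark~\ref{rem:moving}, note that $|B(\bv,\bw)-B(\bv',\bw)|\le2\Lambda M\|\bv-\bv'\|_1$ on $\cP$. A moving benchmark thus adds at most $2\Lambda MWL/\eta$ to the last bound, and we take $\eta=\sqrt{1+L}\,\eps_N$. \hfill$\Box$

\medskip\noindent
\textbf{Proof of Lemma~\ref{lem:reserve}.}
For $a\le m$ and $b_i\in[c,\bar b]$,
\[
|z_i(a)|\le1+\frac{|b_i-y_i|}{c-m}\le K .
\]
So the sums in \eqref{reserve} are Lipschitz in $q$, uniformly in $a$, and $F_t$ is continuous. With $F_0:=0$, we also have $0\le F_t-F_{t-1}\le K/N$. The set in \eqref{aspiration} is therefore closed, contains $\bar b$, and grows with $t$. This proves the first sentence of the lemma.

Fix $q$ and $\tau$. If no $t\le\tau$ has $b_t>q$, then $F_\tau(q)=0$. Otherwise let $t$ be the last such period. Then $F_\tau(q)=F_t(q)\le F_{t-1}(q)+K/N$. Finally, $F_{t-1}(q)\le g(q)$. This is trivial if $t=1$, and it follows from $q<b_t$ and \eqref{aspiration} if $t>1$. \hfill$\Box$

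\section{Proof of Proposition~\ref{prop:return}}

Write $\mu=\mu_\bv$ and $\sigma=\sigma_\bv$, and put
\[
R:=\sqrt{(q-\mu)^2+\sigma^2},\qquad D:=\max\{R,\ q-m\}>0,\qquad a:=q-D\le m .
\]
Let $z_t=z_t(a)$. Since $1-z_t=(b_t-y_t)/(b_t-a)$ and $y_t-a=(b_t-a)z_t$,
\begin{align*}
y_t^*-y_t&=\frac{\Delta_t}{b_t-a}+z_t(y_t^*-a)-(b_t-a)z_t^2\\
&\le\frac{\Delta_t}{b_t-a}+\frac{(y_t^*-a)^2}{4D}-(b_t-q)z_t^2 .
\end{align*}
The second line uses $z_t(y_t^*-a)\le Dz_t^2+(y_t^*-a)^2/(4D)$.

We average over $t$ and treat the three terms separately. The weights $1/(b_t-a)$ are monotone and lie in $(0,1/(c-m)]$, so the first term contributes at most $K\eps_N$ by Lemma~\ref{lem:md}. The second term contributes
\[
\frac{(\mu-q+D)^2+\sigma^2}{4D}=\frac{R^2+2D(\mu-q)+D^2}{4D}\le\frac{\mu-q+D}{2}.
\]
By Lemma~\ref{lem:reserve}, $b_t\ge q$ for all $t$, and so the average of $(b_t-q)z_t^2$ is at least $F_N(q)\ge g(q)$. Altogether,
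\[
\MR\ge\tfrac12(\mu+q-D)+g(q)-K\eps_N .
\]
As $q-D=\min\{m,q-R\}$, this is the claim. \hfill$\Box$

\section{Proof of Proposition~\ref{prop:risk}}

Take $\tau=N$ in part (i). The sums in \eqref{reserve} are uniformly Lipschitz in $q$. By choosing near-minimizers on a fine grid and applying Lemma~\ref{lem:reserve}, we find a step function $q\mapsto a_q\le m$ with
\begin{equation}\label{C1}
\frac1N\sum_{t\le\tau}(b_t-q)_+\,z_t(a_q)^2\le g(q)+\frac KN\qquad\mbox{for all }q\in[c,\bar b].
\end{equation}
For $b\in[c,\bar b]$, define
\[
I(b):=\int_c^b\frac{b-q}{b-a_q}\,dq,\qquad\mbox{so that}\qquad
I'(b)=\int_c^b\frac{q-a_q}{(b-a_q)^2}\,dq .
\]
Then $0\le I(b)\le\frac{(b-c)^2}{2(c-m)}$ and $0\le I'(b)\le\frac{b-c}{c-m}$. It follows that $I(b)$ and $I(b)/(b-c)$ are both $K$-Lipschitz, where the latter is set to zero at $b=c$. Below we write $\beta_t:=b_t-c$.

\medskip
(i) For $a\le m$, let $\gamma:=1-\beta_t/(b_t-a)\in(0,1]$. Then $\beta_tz_t(a)=y_t-c+\gamma(b_t-y_t)$, and hence
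\[
\beta_t^2z_t(a)^2-\big(y_t^*-c+\gamma(b_t-y_t)\big)^2=(y_t-c)^2-(y_t^*-c)^2-2\gamma\Delta_t .
\]
Consequently,
\begin{equation}\label{C2}
(y_t-c)^2\le(y_t^*-c)^2+\beta_t^2z_t(a)^2+2\gamma\Delta_t .
\end{equation}
If $\beta_t>0$, put $a=a_q$ and integrate \eqref{C2} against the probability density $2(b_t-q)_+/\beta_t^2$ on $[c,\bar b]$. This gives
\[
(y_t-c)^2\le(y_t^*-c)^2+2\int_c^{\bar b}(b_t-q)_+\,z_t(a_q)^2\,dq+2\omega(b_t)\Delta_t,
\qquad\omega(b):=1-\frac{2I(b)}{b-c}.
\]
If $\beta_t=0$, the same inequality is \eqref{C2} itself. The function $\omega$ is $K$-Lipschitz and, being an average of values of $\gamma$, lies in $[0,1]$. Since $b_t$ is monotone, Lemma~\ref{lem:md} applies to the weights $\omega(b_t)$. Averaging over $t$ and using \eqref{C1} proves the second inequality in (i). The first holds for any constant $c$.

\medskip
(ii) Take the zero-return portfolio as the benchmark, so that $\Delta_t=-(b_t-y_t)y_t$. For $a\le m$, let
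\[
\gamma:=1+\frac{\beta_t}{b_t}-\frac{2\beta_t}{b_t-a}.
\]
Since $a\le c/2$, we have $b_t-a\ge(b_t+\beta_t)/2$. Together with $4b_t\beta_t\le(b_t+\beta_t)^2$, this shows that $\gamma\in[0,2]$. Expanding both sides verifies the identity
\[
y_t^2-cy_t-\gamma\Delta_t=b_t\beta_t\Big[z_t(a)^2-\big(z_t(a)-y_t/b_t\big)^2\Big].
\]
Thus $y_t^2-cy_t\le b_t\beta_tz_t(a)^2+\gamma\Delta_t$.

Let $\nu$ be the measure on $[c,\bar b]$ with density $2$ and an additional atom of mass $c$ at the point $c$. Then $\int(b_t-q)_+\,d\nu(q)=\beta_t^2+c\beta_t=b_t\beta_t$. If $\beta_t>0$, put $a=a_q$ and integrate against the probability measure $(b_t-q)_+\,d\nu(q)/(b_t\beta_t)$. We obtain
\[
y_t^2-cy_t\le\int(b_t-q)_+\,z_t(a_q)^2\,d\nu(q)+\omega(b_t)\Delta_t,
\]
where now
\[
\omega(b):=1+\frac{b-c}{b}-\frac2b\Big(\frac{c(b-c)}{b-a_c}+2I(b)\Big).
\]
If $\beta_t=0$, this inequality holds with equality. The function $\omega$ is $K$-Lipschitz with values in $[0,2]$. Sum over $t\le\tau$, and use Lemma~\ref{lem:md}, \eqref{C1} and $\int g\,d\nu=c\,g(c)+J$. \hfill$\Box$

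\section{Parameters and Test Sequences}\label{app:test}

Portfolio weights sum to one. An increasing affine change of all asset returns therefore acts in the same way on all portfolio returns. We use this to normalize $\mu_*=0$ and $\sigma_*=1$, and we run Algorithm~\ref{alg} on the normalized returns.

\medskip\noindent
\textbf{Parameters.}
The decreasing function $s(q):=\sqrt{1+q^2}-q$ has the inverse $\phi(s):=(1-s^2)/(2s)$. For any $\delta$ and $\zeta$ with $0<2\delta\le\zeta\le1$, let
\begin{equation}\label{param}
m:=-\delta,\qquad c:=\phi(\zeta),\qquad\bar b:=\phi(2\delta),\qquad g(q):=\tfrac12s(q)-\delta .
\end{equation}
Then $m<0\le c\le\bar b$, $g\ge0$ on $[c,\bar b]$, and $g(\bar b)=0$. The substitution $q=\phi(s)$ gives
\begin{equation}\label{J}
J=\int_{2\delta}^{\zeta}\Big(\frac s2-\delta\Big)\Big(1+\frac1{s^2}\Big)ds
=\frac{\zeta^2}{4}-\delta\zeta+\delta^2+\frac\delta\zeta-\frac12+\frac12\ln\frac{\zeta}{2\delta}.
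\end{equation}
For $q\in[c,\bar b]$ we have $\theta_q(0,1)=-s(q)/2$ and $\theta_q(-\delta,0)=-\delta$. So $\theta_q+g(q)\ge-\delta$ at both points. By concavity and monotonicity in $\mu$,
\begin{equation}\label{wedge}
\theta_q(\mu,\sigma)+g(q)\ge-\delta\qquad\mbox{whenever}\quad0\le\sigma\le1,\quad\mu\ge-\delta+\delta\sigma .
\end{equation}

\medskip\noindent
\textbf{Test sequences.}
For $0<u<1$, let $h(u):=\sqrt{u(1-u)}$ and $\ell(u):=\sqrt{u/(1-u)}$. Then
\begin{equation}\label{h}
h(u)=\frac{u}{\ell(u)}=(1-u)\ell(u),\qquad h'(u)=\phi(\ell(u)),\qquad h(u)-uh'(u)=\frac{\ell(u)}2 .
\end{equation}
Take long-only portfolios of two assets and a large constant $H$. For $1\le k<N$ and $u=k/N$, the sequence $X(k,N)$ is
\[
\bx_t=(H,-H)^\top\quad(t\le k),\qquad\bx_t=(-\ell(u),-\ell(u))^\top\quad(t>k).
\]
If $1/\ell(u)\le H$, some portfolio earns $1/\ell(u)$ in each of the first $k$ periods. By \eqref{h}, it has mean $0$ and variance $1$. In each use below, $k/N$ stays in a compact subset of $(0,1)$, so $H$ and $M$ can be fixed independently of $N$.

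In the \emph{risk-free version}, a third asset with constant return $-\zeta$ is added, and portfolios remain long-only. We use this version only when $\ell(k/N)\le\zeta$.

For a function $y$ on $[0,1]$, let $y^{[u]}$ be the function equal to $y$ on $[0,u]$ and to $-\ell(u)$ on $(u,1]$. Means and variances of functions refer to Lebesgue measure on $[0,1]$.

\begin{lemma}\label{lem:limit}
Let $U\subset(0,1)$ be a compact interval. Suppose that, along some sequence $N\to\infty$, there are strategies whose shortfall for the targets $(-\delta,\sigt)$ on $X(\lfloor uN\rfloor,N)$ tends to zero for every $u\in U$. Then there is $y\in L^2[0,1]$ such that, for all $u\in U$,
\begin{equation}\label{limit}
\int_0^uy\ge h(u)-\delta\qquad\mbox{and}\qquad\Var\big(y^{[u]}\big)\le\sigt^2 .
\end{equation}
In the risk-free version, with $\ell\le\zeta$ on $U$, the first inequality holds on $U$, and the second holds at a point $u\in U$ with $\ell(u)=\zeta$.
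\end{lemma}

\begin{proof}
Run the strategy for horizon $N$ on the sequence whose first phase never ends. Let $y^N$ be the step function equal to its $t$-th return on $((t-1)/N,t/N]$. On $X(k,N)$ the strategy earns the same returns up to period $k$. The functions $y^N$ are uniformly bounded, so a subsequence converges weakly in $L^2$ to some $y$.

In the two-asset version, all later returns equal $-\ell(k/N)$. The step function of realized returns on $X(\lfloor uN\rfloor,N)$ thus converges weakly to $y^{[u]}$. The mean is weakly continuous and the variance is weakly lower semicontinuous. With \eqref{h}, this gives \eqref{limit}.

In the risk-free version, the later returns lie in $[-\zeta,-\ell(k/N)]$. The upper end gives the first inequality. If $\ell(u)=\zeta$, the interval shrinks to a point, which gives the second.
\end{proof}

We next identify the best response to these sequences. With the parameters \eqref{param}, define $u_0\le u_1$ by $\ell(u_0)=2\delta$ and $\ell(u_1)=\zeta$, and let
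\[
f(u):=\begin{cases}\bar b,&u\le u_0,\\ h'(u),&u_0\le u\le u_1,\\ c,&u\ge u_1 .\end{cases}
\]
By \eqref{h}, $f$ is continuous and nonincreasing.

\begin{lemma}\label{lem:profile}
We have $\int_0^uf=h(u)-\delta$ for $u\in[u_0,u_1]$, and
\[
\int_0^1(f-c)=g(c),\qquad\int_0^1(f-c)^2=J .
\]
If $y\in L^2[0,1]$ satisfies $\int_0^uy\ge h(u)-\delta$ on $[u_0,u_1]$, then $\int_0^1(f-c)(y-f)\ge0$.
\end{lemma}

\begin{proof}
By \eqref{h}, $u_0\bar b=h(u_0)-\delta$, and the first claim follows. If $q=h'(u)$ with $u\in[u_0,u_1]$, then
\[
\int_0^1(f-q)_+=h(u)-\delta-uh'(u)=\tfrac12s(q)-\delta=g(q).
\]
Taking $q=c$ gives the first integral. Integrating over $q\in[c,\bar b]$ gives the second. Finally, integration by parts yields
\[
\int_0^1(f-c)(y-f)=\int_{u_0}^{u_1}\big(-h''(u)\big)\Big(\int_0^u(y-f)\Big)du\ge0 ,
\]
because $h$ is concave.
\end{proof}

We shall combine these lemmas with the following inequality. If $Y,Y_0\in L^2[0,1]$ and $Y_0$ has mean $\mu_0$, then
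\begin{equation}\label{varineq}
\Var(Y)\ge\Var(Y_0)+2\int_0^1(Y_0-\mu_0)(Y-Y_0).
\end{equation}
Indeed, the difference of the two sides is $\Var(Y-Y_0)$.

\section{Proof of Theorem~\ref{thm:frontier}}\label{app:frontier}

Let $0<\delta\le1/2$, and take $\zeta$ from \eqref{Psi}. Then $2\delta\le\zeta\le1$ and $\delta=\zeta-1/(2\zeta)$. With the parameters \eqref{param}, formula \eqref{J} gives
\begin{equation}\label{E1}
g(c)=c,\qquad J=\frac{\zeta^2}4-\frac1{4\zeta^2}+\frac12\ln\frac\zeta{2\delta},\qquad1+c^2+J=\Psi(\delta)^2 .
\end{equation}
The variable $\xi=\zeta^2\in(1/2,1]$ increases with $\delta$, and $2\Psi^2=1+\xi+\ln\frac{\xi}{2\xi-1}$. The derivative of this expression is $1-\frac1{\xi(2\xi-1)}\le0$. This confirms the properties of $\Psi$ stated after \eqref{Psi}.

\medskip\noindent
\emph{Sufficiency.}
Let $\bv$ satisfy \eqref{H1}. Proposition~\ref{prop:return} and \eqref{wedge} give $\MR\ge-\delta-K\eps_N$. Proposition~\ref{prop:risk}(i) and \eqref{E1} give $\SD^2\le\Psi(\delta)^2+K\eps_N$. For $\delta>1/2$, use the strategy for $\delta=1/2$.

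\medskip\noindent
\emph{Necessity.}
First let $0<\delta<1/2$, so that $c>0$. Put $u_2:=1/(1+c^2)$. Then $\ell(u_2)=1/c$, and $u_2>u_1$ because $c\zeta<1$. The test sequences satisfy \eqref{H1}. Suppose that the worst shortfall on them tends to zero along some sequence of horizons. Lemma~\ref{lem:limit} with $U=[u_0,u_2]$ then provides a function $y$.

By Lemma~\ref{lem:profile} and \eqref{E1}, the function $f^{[u_2]}$ has mean
\[
cu_2+g(c)-(1-u_2)/c=g(c)=c
\]
and variance
\[
J+(1-u_2)(c+1/c)^2=J+1+c^2=\Psi(\delta)^2 .
\]
The functions $y^{[u_2]}$ and $f^{[u_2]}$ agree on $(u_2,1]$, and $f=c$ on $[u_1,1]$. Hence \eqref{varineq} and Lemma~\ref{lem:profile} give
\[
\sigt^2\ge\Var\big(y^{[u_2]}\big)\ge\Psi(\delta)^2+2\int_0^1(f-c)(y-f)\ge\Psi(\delta)^2 .
\]
So if $\sigt<\Psi(\delta)$, the worst shortfall of every strategy is bounded away from zero for all large $N$.

If $\delta\ge1/2$, give both assets the returns $1,-1,1,-1,\dots$, with a final $0$ when $N$ is odd. Then \eqref{H1} holds, and every strategy has $\SD\to1$. If $\delta\le0$, choose $\delta'\in(0,1/2)$ with $\Psi(\delta')>\sigt$, and apply the first case to the easier return target $-\delta'$. \hfill$\Box$

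\section{Proof of Theorem~\ref{thm:jero}}

Since $\Psi(1/2)=1$, we have $\kappa_c<1/2$. Put $\delta=\kappa_c$, and normalize the returns so that $\mut=-\delta$ and $\sigt=\sqrt{1+\delta^2}=\Psi(\delta)$. Use the parameters of Appendix~\ref{app:frontier}. Let $(r,\bv)$ be feasible with $r\ge r_c$. Write $\mu=\mu_\bv$, $\sigma=\sigma_\bv$ and $\kappa=\sqrt{e^{2r}-1}\ge\delta$.

\medskip
(i) Feasibility gives $\sigma\le1$ and $\mu\ge-\delta+\delta\sigma$. Apply Proposition~\ref{prop:return} and \eqref{wedge}.

\medskip
(ii) Now $\mu+\delta=\kappa\sigma$. Let $\rho:=\sqrt{\sigma^2+(\mu+\delta)^2}=e^r\sigma$, so that $0\le\rho\le\sigt$. We have $\mu+\delta=\rho\kappa/\sqrt{1+\kappa^2}\ge\rho\delta/\sigt$. Therefore
\begin{align*}
\sigma^2+(\mu-c)^2&=\rho^2-2(c+\delta)(\mu+\delta)+(c+\delta)^2\\
&\le\rho^2-2(c+\delta)\delta\rho/\sigt+(c+\delta)^2 .
\end{align*}
The last expression is convex in $\rho$. At $\rho=\sigt$ it equals $1+c^2$. At $\rho=0$ it equals $(c+\delta)^2\le(c+\zeta)^2=1+c^2$. Hence $\sigma^2+(\mu-c)^2\le1+c^2$. Proposition~\ref{prop:risk}(i) and \eqref{E1} give $\SD^2\le\sigt^2+K\eps_N$.

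\medskip
(iii) This time put $\delta=\sqrt{e^{2r}-1}<\kappa_c$, and normalize so that $\mut=-\delta$ and $\sigt=\sqrt{1+\delta^2}$. Then $\sigt<\Psi(\delta)$, so the test sequences of Appendix~\ref{app:frontier} defeat every strategy. It remains to check that they satisfy the hypothesis.

For large $N$, each of them has $\ell:=\ell(k/N)>\delta$. The portfolio with mean $0$ and variance $1$ is feasible for the radius $r$, with both constraints active. A portfolio that earns $a$ in the first phase has mean $-\ell+u(a+\ell)$ and standard deviation $h(u)|a+\ell|$, where $u=k/N$. So every portfolio satisfies $\mu_\bw\le-\ell(1-\sigma_\bw)$. Feasibility for a radius larger than $r$ would require $\sigma_\bw<1$ and $\mu_\bw\ge-\delta(1-\sigma_\bw)$, which contradicts $\ell>\delta$. Thus $r_*=r$. \hfill$\Box$

\section{Proofs of Theorems~\ref{thm:cash} and~\ref{thm:jerocash}}

\textbf{Proof of Theorem~\ref{thm:cash}.}
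After the normalization $\mu_*=0$ and $\sigma_*=1$, the risk-free return is $-\zeta$, where $\zeta:=(\mu_*-r_f)/\sigma_*\le1/\sqrt3$. The return target is $-\delta$, where $\delta=(1-\alpha)\zeta$.

\medskip\noindent
\emph{Sufficiency for $1/2\le\alpha<1$.}
Here $0<2\delta\le\zeta$, so the parameters \eqref{param} are available. Add $\zeta$ to all returns and to $m$, $c$ and $\bar b$, and translate $g$ accordingly. We run Algorithm~\ref{alg} in these coordinates, in which the risk-free return is zero. The translated values of $m$ and $c$ are
\[
\tilde m=\zeta-\delta>0,\qquad\tilde c=\frac{1+\zeta^2}{2\zeta}\ge2\zeta>2\tilde m ,
\]
where we used $\zeta^2\le1/3$. The numbers $J$ and $g_0:=g(c)=\zeta/2-\delta$ are unchanged by the translation. Substituting \eqref{J} gives
\begin{equation}\label{G1}
\tilde c\,\tilde m-\tilde m^2+\tilde c\,g_0+J=\frac14+\frac12\ln\frac{\zeta}{2\delta}=\Psi_0(\alpha)^2 .
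\end{equation}

If the stopping rule is triggered, then $\tilde m\le\MR\le\tilde m+K/N$. If it is not, then $\MR<\tilde m$, and under \eqref{H2} Proposition~\ref{prop:return} and the translated form of \eqref{wedge} give $\MR\ge\tilde m-K\eps_N$.

For the risk, apply Proposition~\ref{prop:risk}(ii) with $\tau$ equal to the stopping period, or to $N$ if there is none. All later returns are zero, so
\[
\SD^2\le\tilde c\,\MR-\MR^2+\tilde c\,g_0+J+K\eps_N .
\]
The function $x\mapsto\tilde cx-x^2$ increases on $(-\infty,\tilde m]$, and $\MR\le\tilde m+K/N$. By \eqref{G1}, $\SD^2\le\Psi_0(\alpha)^2+K\eps_N$. This argument did not use \eqref{H2}.

\medskip\noindent
\emph{Sufficiency for $\alpha<1/2$.}
Mix $\bv$ with the risk-free asset in the proportions $2\alpha$ and $1-2\alpha$. In the original units, this shows that \eqref{H2} also holds with excess return $2\alpha(\mu_*-r_f)$ and risk $2\alpha\sigma_*$. The Sharpe ratio is unchanged. Apply the previous case with the fraction $1/2$.

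\medskip\noindent
\emph{Necessity.}
Return to the coordinates with $\mu_*=0$, and use the risk-free version of the test sequences. Define $u_1$ by $\ell(u_1)=\zeta$.

Suppose that $1/2\le\alpha<1$ and that the targets are attainable. Lemma~\ref{lem:limit} with $U=[u_0,u_1]$ provides a function $y$. By Lemma~\ref{lem:profile}, $f^{[u_1]}$ has mean $-\delta$. The function $f^{[u_1]}+\zeta$ has mean $\tilde m$, vanishes on $(u_1,1]$, and equals $\tilde c+(f-c)$ on $[0,u_1]$. Its second moment is therefore $\tilde c\,\tilde m+\tilde c\,g_0+J$. By \eqref{G1}, its variance is $\Psi_0(\alpha)^2$. Now \eqref{varineq} gives
\[
\sigt^2\ge\Psi_0(\alpha)^2+2\int_0^{u_1}(f-c)(y-f)+2(c+\delta)\int_0^{u_1}(y-f).
\]
Both integrals are nonnegative by Lemmas~\ref{lem:limit} and~\ref{lem:profile}, and $c+\delta>0$. Hence $\sigt\ge\Psi_0(\alpha)$.

If $\alpha<1/2$, use $U=\{u_1\}$. The function $y^{[u_1]}+\zeta$ vanishes on $(u_1,1]$ and has mean at least $\alpha\zeta$. By the Cauchy--Schwarz inequality, its variance is at least $(\alpha\zeta)^2(1/u_1-1)=\alpha^2$.

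Finally, $\alpha\ge1$ is impossible because $\Psi_0(\alpha')\to\infty$ as $\alpha'\uparrow1$. \hfill$\Box$

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:jerocash}.}
The function $\kappa(2e^{3/2+2\kappa^2}-1)/\sqrt{1+\kappa^2}$ increases strictly from $0$ to $\infty$, so $\kappa_0$ is well defined. As $\lambda\le1/2$ and $2e^{3/2}-1>7.96$, we have $\kappa_0<0.063$.

For $0<\kappa\le\kappa_0$, set $\sigma_*:=\sigt/\sqrt{1+\kappa^2}$ and $\mu_*:=\mut+\kappa\sigma_*$. In the notation of the previous proof,
\[
\delta=\kappa,\qquad\zeta=\kappa+\lambda\sqrt{1+\kappa^2}<0.57<1/\sqrt3 .
\]
By the definition of $\kappa_0$, we have $\zeta\ge2\kappa e^{3/2+2\kappa^2}$, with equality exactly when $\kappa=\kappa_0$. Hence $\alpha>1/2$ and
\[
\Psi_0(\alpha)^2=\frac14+\frac12\ln\frac{\zeta}{2\kappa}\ge1+\kappa^2=\frac{\sigt^2}{\sigma_*^2},
\]
again with equality exactly when $\kappa=\kappa_0$.

Every sequence satisfying \eqref{H2} has $r_*\ge\frac12\ln(1+\kappa^2)$. For $\kappa<\kappa_0$, Theorem~\ref{thm:cash} therefore shows that this radius does not suffice.

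For $\kappa=\kappa_0$, use the strategy of Theorem~\ref{thm:cash}. It meets the risk target up to $K\eps_N$ on every sequence. If $r_*\ge\frac12\ln(1+\kappa_0^2)$, then by compactness some portfolio satisfies $\sigma_\bv\le1$ and $\mu_\bv\ge-\delta+\delta\sigma_\bv$ in the normalized coordinates. Either the stopping rule is triggered, or Proposition~\ref{prop:return} and \eqref{wedge} apply. In both cases the return target is met up to $K\eps_N$. \hfill$\Box$

\section{Proof of Proposition~\ref{prop:anytime}}

Normalize $\mu_*=0$ and $\sigma_*=1$. Let $\bar b=\phi(2\delta)$ and $R:=\sqrt{1+\bar b^2}=\delta+1/(4\delta)$. Then
\[
\frac{\bar b-R}{2}=-\delta,\qquad\frac{1+R}{2}=\frac{(1+2\delta)^2}{8\delta}.
\]

\noindent
\emph{Sufficiency.}
Keep $b_t=\bar b$, and restart \eqref{mirror} on successive blocks of lengths $1,2,4,\dots$, each with the step size for its own length. Adding the bounds of Lemma~\ref{lem:md} over the blocks gives $\frac1N\sum_{t\le N}\Delta_t\le K\eps_N$ for every $N$. If $\bv$ satisfies \eqref{H1}, then
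\[
\frac1N\sum_{t=1}^N\Big(y_t-\frac{\bar b+y_t^*}{2}\Big)^2
=\frac1N\sum_{t=1}^N\Big(\frac{(\bar b-y_t^*)^2}{4}+\Delta_t\Big)\le\frac{R^2}{4}+K\eps_N .
\]
The sequence $(\bar b+y_t^*)/2$ has mean $\bar b/2$ and standard deviation at most $1/2$. It follows that $\MR\ge(\bar b-R)/2-K\eps_N$ and $\SD\le(1+R)/2+K\eps_N$.

\medskip\noindent
\emph{Necessity.}
The case $\delta=1/2$ follows from Theorem~\ref{thm:frontier}, so let $\delta<1/2$. For a horizon-free strategy, the average $\bar y_k$ of its first $k$ returns on $X(k,N)$ does not depend on $N$. With $u=k/N$,
\[
\MR=u\bar y_k-h(u),\qquad\SD\ge h(u)\big(\bar y_k+\ell(u)\big)=h(u)\bar y_k+u .
\]
Define $u_0$ by $\ell(u_0)=2\delta$, and take $N=\lceil k/u_0\rceil$. The return target forces
\[
\liminf_{k\to\infty}\bar y_k\ge\frac{h(u_0)-\delta}{u_0}=\bar b .
\]
Now take $N=\lceil k/u_3\rceil$, where $u_3:=(1+1/R)/2<1$. The risk target forces
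$\sigt\ge h(u_3)\bar b+u_3=(1+R)/2$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BCL} K. Ball, E.A. Carlen and E.H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Inventiones Mathematicae} 115, 463--482 (1994).

\bibitem{BT} A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Operations Research Letters} 31, 167--175 (2003).

\bibitem{Cover} T.M. Cover. Universal portfolios. \emph{Mathematical Finance} 1, 1--29 (1991).

\bibitem{EFKT} R. El-Yaniv, A. Fiat, R.M. Karp and G. Turpin. Optimal search and one-way trading online algorithms. \emph{Algorithmica} 30, 101--139 (2001).

\bibitem{EKW} E. Even-Dar, M. Kearns and J. Wortman. Risk-sensitive online learning. In \emph{Algorithmic Learning Theory}, 199--213 (2006).

\bibitem{HW} M. Herbster and M.K. Warmuth. Tracking the best linear predictor. \emph{Journal of Machine Learning Research} 1, 281--309 (2001).

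\bibitem{ISSS} N. Immorlica, K.A. Sankararaman, R. Schapire and A. Slivkins. Adversarial bandits with knapsacks. \emph{Journal of the ACM} 69(6) (2022).

\bibitem{Lam} D.K. Lam. Mean-variance portfolio selection in long-term investments with unknown distribution: online estimation, risk aversion under ambiguity, and universality of algorithms. arXiv:2406.13486 (2024).

\bibitem{LiNg} D. Li and W.-L. Ng. Optimal dynamic portfolio selection: multiperiod mean-variance formulation. \emph{Mathematical Finance} 10, 387--406 (2000).

\bibitem{MTY} S. Mannor, J.N. Tsitsiklis and J.Y. Yu. Online learning with sample path constraints. \emph{Journal of Machine Learning Research} 10, 569--590 (2009).

\bibitem{Markowitz} H. Markowitz. Portfolio selection. \emph{Journal of Finance} 7, 77--91 (1952).

\bibitem{SMS} D. Sarkar, S. Mukhopadhyay and A. Sinha. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv:2508.16992 (2025).

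\bibitem{WKAQ} Y. Wang, L. Kong, S.D. Ahipasaoglu and H. Qi. Portfolio selection by joint estimation-robustness optimization with the return and risk constraints. arXiv:2610.17756 (2026).

\bibitem{ZXS} T. Zhu, J. Xie and M. Sim. Joint estimation and robustness optimization. \emph{Management Science} 68, 1659--1677 (2022).

\end{thebibliography}

\end{document}
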